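# A WEIERSTRASS CONDITION IN $z$ AND NECESSARY AND SUFFICIENT CONDITIONS OF OPTIMALITY FOR FORWARD AND BACKWARD SYSTEMS

Claude

*Autonomous unpublished manuscript*

We study the control of a decoupled forward and backward stochastic differential equation. The coefficients and the running and terminal costs are Lipschitz and continuously differentiable in the state, and the control domain is any Borel set. We prove a maximum principle in which the Hamiltonian is varied both in the control and in the variable $z$. The change of $z$ is charged a price that depends on the later values of the control. If the initial cost is convex, this principle is also sufficient, with no convexity of the Hamiltonian.

When the second derivatives are continuous and bounded, the principle yields a pointwise inequality. It contains the inequality of Hu's global maximum principle and is strictly stronger, even for a convex domain and with no forward equation. The pointwise inequality alone is necessary and sufficient for a class with deterministic affine drifts, a quadratic cost of the drift control, a convex initial cost and a nonconvex cost of $z$. We apply it to a cash flow problem.

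*Key words and phrases:* forward and backward stochastic differential equation, stochastic maximum principle, Weierstrass condition, adjoint equation, sufficient condition of optimality.

## 1. Introduction

This paper concerns the controlled system

$$
\begin{aligned}
dx_t&=b(t,x_t,v_t)\,dt+\sigma(t,x_t,v_t)\,dW_t, & x_0&\in\mathbf R^n \text{ given},\\
dy_t&=-f(t,x_t,y_t,z_t,v_t)\,dt+z_t\,dW_t, & y_T&=\varphi(x_T),
\end{aligned}\tag{1}
$$

and the minimization of

$$
J(v)=\mathbf E\Big[g(x_T)+h(y_0)+\int_0^T l(t,x_t,y_t,z_t,v_t)\,dt\Big].\tag{2}
$$

For a convex control domain, Peng [15] obtained a first order necessary condition. Bahlali [1] treated the general cost (2) and gave a sufficient condition under concavity of his Hamiltonian. Nonconvex domains without control in the diffusion were considered by Xu [18] and by Dokuchaev and Zhou [3]. Yong [19] and Wu [17] allowed a controlled diffusion by regarding $z$ as a control and the terminal condition as a constraint. Their conditions contain undetermined multipliers.

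Hu [5] removed these multipliers and extended the global principle of Peng [14] to (1), including multidimensional $y$. His result has been carried over to fully coupled systems [7] and to quadratic generators [6], [8]. Second order conditions for singular controls are given in [4].

Let $u$ be optimal and let $H$ be the Hamiltonian, with the sign for which it is minimized. Consider the Weierstrass function

$$
\mathcal W_t(v,\zeta)=H(t,x_t,y_t,z_t+\zeta,v)-H(t,x_t,y_t,z_t,u_t)-H_z(t,x_t,y_t,z_t,u_t)\cdot\zeta.\tag{3}
$$

For each $v$, Hu's principle bounds $\mathcal W_t(v,\zeta)$ from below at a single $\zeta$. This $\zeta$ is a linear function of $\delta\sigma_t(v)=\sigma(t,x_t,v)-\sigma(t,x_t,u_t)$. In particular, only $\zeta=0$ is tested when the diffusion is not controlled.

Our aim is to free $\zeta$ from $v$. We make a spike on $[t-\varepsilon,t)$ and let the control *after* time $t$ react to the increment $W_t-W_{t-\varepsilon}$. A reaction of size $\sqrt\varepsilon$ moves $z$ by a quantity of order one on $[t-\varepsilon,t]$, while its cost can be of order $\varepsilon$. It therefore enters the optimality condition at the same order as the spike. Under the Lipschitz and $C^1$ assumptions of Section 2 we obtain the following results.

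* Theorem 1 is a necessary condition for an arbitrary reaction. Theorem 2 shows that it is also sufficient when $h$ is convex. Neither the domain, the Hamiltonian, $g$ nor $\varphi$ has to be convex, and the noise may be degenerate.
* Theorem 3 assumes continuous bounded second derivatives and treats reactions that depend smoothly on a parameter in $\mathbf R^r$. It gives
$$
\mathcal W_t(v,A_tM)+\tfrac12\operatorname{tr}(M^\top\Pi_tM)\ge0,\qquad M=\begin{pmatrix}\delta\sigma_t(v)\\ a\end{pmatrix},
$$
for all $v$ and all $a\in\mathbf R^{r\times d}$. The matrices $A_t$ and $\Pi_t$ are computed from linear equations, and no multiplier is left undetermined. Hu's inequality is the case $a=0$.
* Theorem 4 gives a class of nonconvex problems for which this pointwise inequality is necessary and sufficient. We do not claim that it is sufficient in general.

The closest idea is in the work of İşeri and Zhang [9] on dynamic programming for controlled multidimensional backward equations. They prove that the attainable sets are convex under Lipschitz conditions. Their set-valued Bellman equation contains an optimization over tangential displacements of $z$, with a curvature correction. From a classical solution of that equation they construct a moving scalarization in the sense of Karnam, Ma and Zhang [10].

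Lemma 2 below is a conditional version of their convexity result. Theorems 1 and 3 are counterparts, along one trajectory, of their tangential optimization, and need no regularity of attainable sets. In the linear-quadratic case, the corresponding correction of the weight of $z$ appears in the Riccati equations of Lim and Zhou [12] and of Sun, Wu and Xiong [16]; see also [11]. Combining spikes with small smooth variations is classical in deterministic control [13].

Section 2 contains the assumptions and Section 3 a mixing lemma. Sections 4 and 5 treat necessity and sufficiency. Section 6 gives the pointwise form, and Section 7 the class for which it is exact. Section 8 contains the application and two examples.

## 2. Formulation of the problem

Let $W$ be a $d$-dimensional Brownian motion and $(\mathcal F_t)$ its augmented natural filtration. Let $U$ be a nonempty Borel subset of $\mathbf R^k$. The processes $x,y,z$ take values in $\mathbf R^n$, $\mathbf R^m$, $\mathbf R^{m\times d}$. The case $n=0$, with no forward equation, is allowed. A dot denotes the Euclidean product of vectors or matrices, and $\|\cdot\|_\beta$ is the norm of $L^\beta(\Omega)$.

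**Definition 1.** The set $\mathcal U$ of admissible controls consists of the progressive $U$-valued processes $v$ with $\sup_t\mathbf E|v_t|^2<\infty$. A control $u\in\mathcal U$ is *optimal* if it minimizes $J$ over $\mathcal U$. It is *locally optimal* if $J(u)\le J(v)$ whenever $v\in\mathcal U$ and

$$
\operatorname{dist}(v,u):=\mathbf E\int_0^T\big(|v_t-u_t|^2+1_{\{v_t\ne u_t\}}\big)\,dt
$$

is small enough.

The functions $b,\sigma,f,l$ may depend progressively on $\omega$, and $\varphi,g$ may be $\mathcal F_T$-measurable. The function $h$ is deterministic. Throughout the paper we assume the following.

**(H)** The functions $b,\sigma,f,l,\varphi,g$ are continuously differentiable in $(x,y,z)$, with uniformly bounded derivatives, and continuous in $v$. The function $h$ is differentiable, $\varphi(0),g(0)\in L^2$, and

$$
|b|+|\sigma|+|f|\le C(1+|x|+|y|+|z|+|v|),\qquad |l|\le C(1+|x|+|y|+|z|+|v|^2).
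$$

We use the standard estimates (see [2], [20]). Let $\beta\ge2$. On any $[s,t]\subset[0,T]$, the solutions of a Lipschitz forward equation with coefficients $\hat b,\hat\sigma$ and of a Lipschitz backward equation with generator $\hat f$ satisfy

$$
\begin{aligned}
\big\|\sup|\hat x|\big\|_\beta&\le C\Big\||\hat x_s|+\int_s^t|\hat b(0)|+\Big(\int_s^t|\hat\sigma(0)|^2\Big)^{1/2}\Big\|_\beta,\\
\Big\|\sup|\hat y|+\Big(\int_s^t|\hat z|^2\Big)^{1/2}\Big\|_\beta&\le C\Big\||\hat y_t|+\int_s^t|\hat f(0,0)|\Big\|_\beta .
\end{aligned}\tag{4}
$$

The constant depends only on $\beta$, $T$, the dimensions and the Lipschitz constants. Each $v\in\mathcal U$ has a unique square integrable trajectory $(x^v,y^v,z^v)$. Put

$$
c_t^v=\mathbf E\Big[g(x_T^v)+\int_t^Tl(s,x^v_s,y^v_s,z^v_s,v_s)\,ds\,\Big|\,\mathcal F_t\Big],
$$

so that $J(v)=h(y_0^v)+c_0^v$.

From now on $u\in\mathcal U$ is fixed, and $(x,y,z,c)$ are its processes. We write $f(t),f_y(t),\dots$ for values along $(x_t,y_t,z_t,u_t)$. The symbol $\Delta$ denotes the difference between a quantity along $v$ and the same quantity along $u$; for example, $\Delta y^v=y^v-y$. For $v\in U$ we define $\delta b_t(v)$ in the same way as $\delta\sigma_t(v)$. Finally, $\mathcal U_t$ is the set of admissible controls equal to $u$ on $[0,t)$.

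## 3. Preliminary results

Let $v\in\mathcal U_t$ and $B\in\mathcal F_t$. Let $v^B$ equal $v$ on $[t,T]\times B$ and $u$ elsewhere. By uniqueness for (1),

$$
\Delta y_t^{v^B}=1_B\Delta y_t^v,\qquad \Delta c_t^{v^B}=1_B\Delta c_t^v.\tag{5}
$$

**Lemma 1.** *Let $t<T$ and $v\in\mathcal U_t$. Let $\tilde v^\rho$ equal $u$ before $t+\rho$ and $v$ from then on. As $\rho\downarrow0$,*

$$
\Delta y_{t+\rho}^{\tilde v^\rho}\to\Delta y_t^v\ \text{ in }L^2,\qquad \Delta c_{t+\rho}^{\tilde v^\rho}\to\Delta c_t^v\ \text{ in }L^1.
$$

*Proof.* We have $\tilde v^\rho\to v$ in $L^2(dt\otimes d\mathbf P)$. Evaluate the coefficients at the trajectory of $v$ and the control $\tilde v^\rho$. By (H) and Vitali's theorem, $b,\sigma,f$ converge in $L^2(dt\otimes d\mathbf P)$ and $l$ converges in $L^1(dt\otimes d\mathbf P)$.

Hence the trajectories converge in the norms (4) with $\beta=2$, and the running and terminal costs converge in $L^1$. The assertion follows from the $L^2$-continuity of $\Delta y^v$ and the right continuity of the filtration. ∎

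**Lemma 2.** *Let $t<T$, $v\in\mathcal U_t$, and let $\alpha$ be $\mathcal F_t$-measurable with values in $[0,1]$. There are controls $v^\rho\in\mathcal U_t$ such that, as $\rho\downarrow0$,*

$$
\Delta y_t^{v^\rho}\to\alpha\Delta y_t^v\ \text{ in }L^2,\qquad \Delta c_t^{v^\rho}\to\alpha\Delta c_t^v\ \text{ in }L^1.
$$

*Moreover, $\limsup\operatorname{dist}(v^\rho,u)\le\mathbf E[\alpha K]$, where $K=\int_t^T(|v_s-u_s|^2+1)\,ds$.*

*Proof.* Let $\mathcal N$ be the standard normal distribution function, and put

$$
B_\rho=\big\{\mathcal N\big(\rho^{-1/2}(W^1_{t+\rho}-W^1_t)\big)\le\alpha\big\}.
$$

Then $B_\rho\in\mathcal F_{t+\rho}$ and $\mathbf P(B_\rho\mid\mathcal F_t)=\alpha$. Let $v^\rho$ equal $v$ on $[t+\rho,T]\times B_\rho$ and $u$ elsewhere. By (5),

$$
\Delta y^{v^\rho}_{t+\rho}=1_{B_\rho}\Delta y^{\tilde v^\rho}_{t+\rho},
$$

and the same holds for $c$.

On $[t,t+\rho)$ the control and the forward state are unchanged. So (4) bounds $\mathbf E\int_t^{t+\rho}(|\Delta y^{v^\rho}|^2+|\Delta z^{v^\rho}|^2)\,ds$ uniformly in $\rho$. Since $f$ and $l$ are Lipschitz, the Cauchy–Schwarz inequality gives

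$$
\Big\|\int_t^{t+\rho}\big(|\Delta f^{v^\rho}|+|\Delta l^{v^\rho}|\big)\,ds\Big\|_2\le C\sqrt\rho .
$$

Therefore

$$
\Delta y_t^{v^\rho}=\mathbf E\big[1_{B_\rho}\Delta y^{\tilde v^\rho}_{t+\rho}\mid\mathcal F_t\big]+O(\sqrt\rho)\quad\text{in }L^2,
$$

and the same holds for $c$ in $L^1$. Lemma 1 gives both limits. Finally,

$$
\operatorname{dist}(v^\rho,u)\le\mathbf E\big[1_{B_\rho}\mathbf E[K\mid\mathcal F_{t+\rho}]\big]\to\mathbf E[\alpha K].\qquad∎
$$

## 4. Adjoint equations and necessary conditions of optimality

Define

$$
H(t,x,y,z,v)=l+p_t\cdot b+P_t\cdot\sigma+q_t\cdot f,\qquad G(x)=g(x)+q_T\cdot\varphi(x),
$$

where the adjoint processes solve

$$
\begin{aligned}
dq_t&=H_y(t)\,dt+H_z(t)\,dW_t, & q_0&=h_y(y_0),\\
dp_t&=-H_x(t)\,dt+P_t\,dW_t, & p_T&=G_x(x_T).
\end{aligned}\tag{6}
$$

The first equation does not involve $(p,P)$. Both are linear with bounded coefficients. By (4), the variables $\sup|q|$, $\sup|p|$ and $\int_0^T|P|^2dt$ have moments of all orders. In the notation of [1], our $(p,P)$ is $(p-k,P-K)$, and our Hamiltonian has the opposite sign.

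For $v\in\mathcal U$ put

$$
\begin{aligned}
\pi_t^v&=\Delta c_t^v+q_t\cdot\Delta y_t^v-p_t\cdot\Delta x_t^v,\\
\mathcal E_t^v&=H(t,x_t^v,y_t^v,z_t^v,v_t)-H(t)-H_x(t)\cdot\Delta x^v_t-H_y(t)\cdot\Delta y^v_t-H_z(t)\cdot\Delta z^v_t .
\end{aligned}
$$

In particular, $\pi_T^v=G(x_T^v)-G(x_T)-G_x(x_T)\cdot\Delta x_T^v$.

**Lemma 3.** *For $v\in\mathcal U$ and $0\le t_1\le t_2\le T$,*

$$
\pi_{t_1}^v=\mathbf E\Big[\pi_{t_2}^v+\int_{t_1}^{t_2}\mathcal E_s^v\,ds\,\Big|\,\mathcal F_{t_1}\Big].\tag{7}
$$

*Proof.* By Itô's formula, the drifts of $\Delta c$, $q\cdot\Delta y$ and $-p\cdot\Delta x$ are, respectively,

$$
-\Delta l,\qquad H_y\cdot\Delta y+H_z\cdot\Delta z-q\cdot\Delta f,\qquad H_x\cdot\Delta x-p\cdot\Delta b-P\cdot\Delta\sigma .
$$

Their sum is $-\mathcal E^v$. The process $\Delta c+\int_0^\cdot\Delta l\,ds$ is a martingale by definition. In the other two terms, each stochastic integrand is the product of a process with square integrable supremum and a process in $L^2(dt\otimes d\mathbf P)$. These stochastic integrals are martingales by the Burkholder–Davis–Gundy inequality. ∎

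**Lemma 4.** *If $u$ is locally optimal, then*

$$
\pi_t^v=\Delta c_t^v+q_t\cdot\Delta y_t^v\ge0\quad\text{a.s., for all }t\in[0,T),\ v\in\mathcal U_t.\tag{8}
$$

*Proof.* By (5) it is enough to show that $\mathbf E\pi_t^v\ge0$. Apply Lemma 2 with a small constant $\alpha>0$. Let $(y^\alpha,z^\alpha)$ solve on $[0,t]$ the backward equation with generator $f(s,x_s,\cdot,\cdot,u_s)$ and terminal value $y_t+\alpha\Delta y_t^v$. By local optimality and (4),

$$
\begin{aligned}
0&\le\lim_{\rho\downarrow0}\big(J(v^\rho)-J(u)\big)\\
&=h(y_0^\alpha)-h(y_0)+\mathbf E\int_0^t\big[l(s,x_s,y_s^\alpha,z_s^\alpha,u_s)-l(s)\big]ds+\alpha\mathbf E\Delta c_t^v .
\end{aligned}
$$

Let $(\bar y,\bar z)$ solve

$$
d\bar y=-(f_y\bar y+f_z\bar z)\,ds+\bar z\,dW,\qquad \bar y_t=\Delta y_t^v .
$$

The difference $\alpha^{-1}(y^\alpha-y,z^\alpha-z)-(\bar y,\bar z)$ solves a linear backward equation with bounded coefficients and zero terminal value. Its free term is $(\bar y,\bar z)$ multiplied by a bounded factor that tends to zero in measure. By (4), this difference tends to zero as $\alpha\downarrow0$.

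Dividing the inequality above by $\alpha$ and passing to the limit, we get

$$
0\le h_y(y_0)\cdot\bar y_0+\mathbf E\int_0^t(l_y\cdot\bar y+l_z\cdot\bar z)\,ds+\mathbf E\Delta c_t^v .
$$

By Itô's formula for $q\cdot\bar y$, the right side equals $\mathbf E\pi_t^v$. ∎

Thus $u$ remains globally optimal at every time, provided that $y_t$ is weighted by $q_t$.

We now fix the times at which variations are made. Let $U_0$ be a countable dense subset of $U$. For $v\in U_0$ and $N\in\mathbf N$, put

$$
u_s^{v,N}=\begin{cases}v,&\text{if }|\delta b_s(v)|+|\delta\sigma_s(v)|\le N,\\ u_s,&\text{otherwise.}\end{cases}
$$

Let $\mathcal V$ be the countable family formed by these controls and $u$. For $\bar v\in\mathcal V$ and rational $\zeta\in\mathbf R^{m\times d}$, the maps

$$
s\mapsto\delta\sigma_s(\bar v_s)\in L^2(\Omega),\qquad s\mapsto\mathcal W_s(\bar v_s,\zeta)\in L^1(\Omega)
$$

are Bochner integrable, with $\mathcal W$ given by (3). Let $\mathcal T\subset(0,T)$ be the set of their common Lebesgue points. It has full measure. For fixed $t$ we write $\Delta_\varepsilon W=W_t-W_{t-\varepsilon}$.

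**Definition 2.** Let $t\in\mathcal T$, $\bar v\in\mathcal V$, $B\in\bigcup_{s<t}\mathcal F_s$, and $\nu=\bar v1_B+u1_{B^c}$. A *variation at $t$ with value $\nu_t$* is a family of controls $u^\varepsilon\in\mathcal U_{t-\varepsilon}$, defined for small $\varepsilon>0$, with $u^\varepsilon=\nu$ on $[t-\varepsilon,t)$. The controls are arbitrary on $[t,T]$.

The variation has *slope* $\zeta\in L^4(\mathcal F_t;\mathbf R^{m\times d})$ if

$$
\Delta y_t^{u^\varepsilon}=\mu_\varepsilon+\zeta\Delta_\varepsilon W+o(\sqrt\varepsilon)\quad\text{in }L^2,\tag{9}
$$

where $\mu_\varepsilon$ is $\mathcal F_{t-\varepsilon}$-measurable and $\|\mu_\varepsilon\|_2\to0$. Its *price* is

$$
\kappa=\liminf_{\varepsilon\downarrow0}\varepsilon^{-1}\mathbf E\pi_t^{u^\varepsilon}.
$$

We abbreviate the superscript $u^\varepsilon$ to $\varepsilon$.

**Lemma 5.** *For every variation at $t$ and every $\beta\ge2$,*

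$$
\Delta x_t^\varepsilon=\delta\sigma_t(\nu_t)\Delta_\varepsilon W+o(\sqrt\varepsilon)\quad\text{in }L^\beta.\tag{10}
$$

*If the variation has slope $\zeta$, then*

$$
\lim_{\varepsilon\downarrow0}\frac1\varepsilon\mathbf E\int_{t-\varepsilon}^t\mathcal E_s^\varepsilon\,ds=\mathbf E\,\mathcal W_t(\nu_t,\zeta).\tag{11}
$$

*Proof.* Write $I=[t-\varepsilon,t]$. Since $\mathcal F_{t-}=\mathcal F_t$, we have $\mathbf E[\eta\mid\mathcal F_{t-\varepsilon}]\to\eta$ in $L^\beta$ for every $\eta\in L^\beta(\mathcal F_t)$.

*The forward component.* The processes $\delta b(\nu)$ and $\delta\sigma(\nu)$ are bounded. By (4), $\|\sup_I|\Delta x^\varepsilon|\|_\beta=O(\sqrt\varepsilon)$. Inserting this bound in the forward equation gives

$$
\Delta x_t^\varepsilon=\int_I\delta\sigma_s(\nu_s)\,dW_s+O(\varepsilon)\quad\text{in }L^\beta .
$$

Put $\Sigma_\varepsilon=\mathbf E[\delta\sigma_t(\nu_t)\mid\mathcal F_{t-\varepsilon}]$. The Lebesgue point property and boundedness imply

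$$
\mathbf E\int_I|\delta\sigma_s(\nu_s)-\Sigma_\varepsilon|^2ds=o(\varepsilon).
$$

Also $\|(\Sigma_\varepsilon-\delta\sigma_t(\nu_t))\Delta_\varepsilon W\|_2=o(\sqrt\varepsilon)$. This proves (10) for $\beta=2$. The remainder in (10) is $O(\sqrt\varepsilon)$ in every $L^\beta$, so interpolation gives the general case.

*The backward component.* Put $\zeta_\varepsilon=\mathbf E[\zeta\mid\mathcal F_{t-\varepsilon}]$. On $I$ define the adapted processes

$$
\hat y_s=\Delta y_s^\varepsilon-\mu_\varepsilon-\zeta_\varepsilon(W_s-W_{t-\varepsilon}),\qquad \hat z_s=\Delta z_s^\varepsilon-\zeta_\varepsilon .
$$

By (9) and Hölder's inequality, $\|\hat y_t\|_2=o(\sqrt\varepsilon)$. The pair $(\hat y,\hat z)$ solves a Lipschitz backward equation whose generator at $(0,0)$ is bounded by

$$
F_s=|f(s,x_s,y_s,z_s,\nu_s)-f(s)|+C\big(|\Delta x_s^\varepsilon|+|\mu_\varepsilon|+|\zeta_\varepsilon|(1+|W_s-W_{t-\varepsilon}|)\big).
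$$

We have $\mathbf E\int_IF_s^2ds\to0$, and hence $\mathbf E(\int_IF_s\,ds)^2=o(\varepsilon)$. By (4),

$$
\big\|\sup_I|\Delta y^\varepsilon|\big\|_2\to0,\qquad \mathbf E\int_I|\Delta z_s^\varepsilon-\zeta|^2ds=o(\varepsilon).\tag{12}
$$

*The limit.* By (H),

$$
\begin{aligned}
|\mathcal E_s^\varepsilon-\mathcal W_s(\nu_s,\zeta)|\le{}&C(1+|p_s|+|P_s|+|q_s|)\,|\Delta x_s^\varepsilon|\\
&+C(1+|q_s|)\big(|\Delta y_s^\varepsilon|+|\Delta z_s^\varepsilon-\zeta|\big).
\end{aligned}
$$

In $L^2(I\times\Omega)$, the two factors of the first product have norms $o(1)$ and $O(\varepsilon)$. Those of the second have norms $O(\sqrt\varepsilon)$ and $o(\sqrt\varepsilon)$, by (12). We may therefore replace $\mathcal E_s^\varepsilon$ by $\mathcal W_s(\nu_s,\zeta)$ in (11).

For a random matrix $\zeta'$ with finitely many rational values, the definition of $\mathcal T$ gives

$$
\varepsilon^{-1}\mathbf E\int_I\mathcal W_s(\nu_s,\zeta')\,ds\to\mathbf E\,\mathcal W_t(\nu_t,\zeta').
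$$

Such matrices approximate $\zeta$ in $L^2$. Moreover, $\mathcal W_s$ is Lipschitz in its second argument, with constant $C(1+\sup|q|)\in L^2$. This proves (11). ∎

**Theorem 1** (Necessary conditions of optimality). *Assume* (H), *and let $u$ be locally optimal. For every $t\in\mathcal T$ and every variation at $t$ with value $\nu_t$, slope $\zeta$ and price $\kappa$,*

$$
\mathbf E\,\mathcal W_t(\nu_t,\zeta)+\kappa\ge0.\tag{13}
$$

*Proof.* Since $u^\varepsilon\in\mathcal U_{t-\varepsilon}$, relations (8) and (7) give

$$
0\le\mathbf E\pi^\varepsilon_{t-\varepsilon}=\mathbf E\pi_t^\varepsilon+\mathbf E\int_{t-\varepsilon}^t\mathcal E_s^\varepsilon\,ds .
$$

Divide by $\varepsilon$ and use (11). ∎

## 5. The sufficient conditions of optimality

**Theorem 2** (Necessary and sufficient conditions of optimality). *Assume* (H), *and let $h$ be convex. The following assertions are equivalent:*

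1. *$u$ is optimal;*
2. *$u$ is locally optimal;*
3. *$u$ satisfies* (8);
4. *inequality* (13) *holds for every $t\in\mathcal T$ and every variation at $t$ that has a slope.*

*Proof.* The implication $1\Rightarrow2$ is trivial, and $2\Rightarrow3$ is Lemma 4. The proof of Theorem 1 gives $3\Rightarrow4$.

Assume assertion 4. Let $t\in\mathcal T$ and $v\in\mathcal U_t$. Lemma 2 with $\alpha=\varepsilon$ provides $u^\varepsilon\in\mathcal U_t$ such that

$$
\|\Delta y_t^\varepsilon-\varepsilon\Delta y_t^v\|_2+\|\Delta c_t^\varepsilon-\varepsilon\Delta c_t^v\|_1\le\varepsilon^2 .
$$

This is a variation with value $u_t$, slope $0$ and price $\mathbf E\pi_t^v$. Since $\mathcal W_t(u_t,0)=0$, we get $\mathbf E\pi_t^v\ge0$.

Now let $v\in\mathcal U$ be arbitrary, and choose $t_j\downarrow0$ in $\mathcal T$. Apply the last inequality to the control that equals $u$ before $t_j$ and $v$ from then on. By Lemma 1 and the $L^2$-continuity of $q$, the limit is $\pi_0^v\ge0$. By convexity of $h$,

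$$
J(v)-J(u)\ge h_y(y_0)\cdot\Delta y_0^v+\Delta c_0^v=\pi_0^v.\tag{14}
$$

Hence $u$ is optimal. ∎

The price depends on the control on all of $[t,T]$. So (13) is not a pointwise test, and Theorem 2 uses this freedom. Pointwise conditions are the subject of the next two sections.

**Remark 1.** The classical sufficient condition follows from (7) and (14) when $\mathcal E^v\ge0$ and $\pi_T^v\ge0$. The second inequality is ensured by convexity of $G=g+q_T\cdot\varphi$, but not by convexity of $g$ alone. Accordingly, Theorem 2 of [1] should be read with $\varphi$ affine.

Indeed, take $T=1$, $U=[-1,1]$, $dx=v\,dt$, $x_0=0$, $f=l=g=0$, $\varphi=\cos$ and $h(y)=y$. For $u=0$ the Hamiltonian vanishes identically, yet $u$ maximizes $J$.

**Remark 2.** Theorem 2 fails if $l$ may grow quadratically in $z$. Take $T=1$, $U=[0,1]$, $dx=v\,dt$, $x_0=0$, $f=h=0$, $\varphi(x)=x$, $l=|z|^2$, and $g(x)=x/2-x^2$ on $[0,1]$. Then

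$$
J(v)=\tfrac12\mathbf Ex^v_1-(\mathbf Ex^v_1)^2 .
$$

The control $u=0$ is locally optimal but not optimal.

## 6. Necessary conditions of optimality in the pointwise form

We now compute the slope and the price of a large family of variations.

**Definition 3.** Let $r\ge0$ be an integer. A *smooth deformation* of $u$ is a family of $U$-valued processes $u_s(\theta)$, $\theta\in\mathbf R^r$, $|\theta|<1$, with the following properties.

* It is jointly measurable for the progressive and Borel $\sigma$-fields, $u(0)=u$, and $u(\theta)-u$ is uniformly bounded.
* After the substitution $v=u_s(\theta)$, the functions $b,\sigma,f,l,\varphi,g$ are twice continuously differentiable in $(x,y,z,\theta)$.
* Their second derivatives, and also $b_\theta,\sigma_\theta,f_\theta$, are uniformly bounded.

For $r=0$ this only asks for continuous bounded second derivatives in the state when the control is $u$.

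Suppose that $U$ is convex and that the coefficients have continuous bounded first and second derivatives in $(x,y,z,v)$. Then $u(\theta)=u+\sum_i\theta_iw^i$ is a smooth deformation, for any bounded progressive processes $w^i$ with $u\pm\sqrt r\,w^i\in U$.

Fix a smooth deformation and a time $t$. For $e=(\xi,\theta)\in\mathbf R^{n+r}$, consider on $[t,T]$ the variational equations

$$
\begin{aligned}
d\tilde x&=(b_x\tilde x+b_\theta\theta)\,ds+(\sigma_x\tilde x+\sigma_\theta\theta)\,dW, & \tilde x_t&=\xi,\\
d\tilde y&=-(f_x\tilde x+f_y\tilde y+f_z\tilde z+f_\theta\theta)\,ds+\tilde z\,dW, & \tilde y_T&=\varphi_x(x_T)\tilde x_T .
\end{aligned}\tag{15}
$$

The derivatives are taken at $(x_s,y_s,z_s,0)$. The solution is linear in $e$, and we write $(\tilde x_s,\tilde y_s,\tilde z_s,\theta)=\Xi_se$. Define a matrix $A_t$ and a symmetric matrix $\Pi_t$ by

$$
A_te=\tilde y_t,\qquad
\Pi_te\cdot e=\mathbf E\Big[G_{xx}(x_T)\tilde x_T\cdot\tilde x_T+\int_t^T\nabla^2H(s)\,\Xi_se\cdot\Xi_se\,ds\,\Big|\,\mathcal F_t\Big].\tag{16}
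$$

Here $\nabla^2H$ is the Hessian in $(x,y,z,\theta)$. In this Hessian, $P$ multiplies only derivatives in $(x,\theta)$. Hence, by (4), $A_t$ and $\Pi_t$ have moments of all orders.

**Lemma 6.** *Suppose that $H_\theta(s)=0$ a.e., a.s. Let $u^\varepsilon\in\mathcal U$ equal $u(\theta_\varepsilon)$ on $[t,T]$, where $\theta_\varepsilon$ is $\mathcal F_t$-measurable and $|\theta_\varepsilon|<1$. Suppose that $e_\varepsilon=(\Delta x_t^\varepsilon,\theta_\varepsilon)$ is $O(\sqrt\varepsilon)$ in every $L^\beta$. Then*

$$
\|\Delta y_t^\varepsilon-A_te_\varepsilon\|_2=o(\sqrt\varepsilon),\qquad
\mathbf E\pi_t^\varepsilon=\tfrac12\mathbf E[\Pi_te_\varepsilon\cdot e_\varepsilon]+o(\varepsilon).
$$

*Proof.* For a process $S=(S^x,S^y,S^z,S^\theta)$ on $[t,T]$ put

$$
[S]_\beta=\Big\|\sup\big(|S^x|+|S^y|+|S^\theta|\big)+\Big(\int_t^T|S^z|^2ds\Big)^{1/2}\Big\|_\beta .
$$

Let $S^\varepsilon=(\Delta x^\varepsilon,\Delta y^\varepsilon,\Delta z^\varepsilon,\theta_\varepsilon)$. By (4), $[S^\varepsilon]_\beta=O(\sqrt\varepsilon)$ for every $\beta$.

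The process $S^\varepsilon$ solves (15) with data $e_\varepsilon$, except that each derivative is replaced by its average over the segment from $(x_s,y_s,z_s,0)$ to $(x_s,y_s,z_s,0)+S_s^\varepsilon$. These averages are bounded and converge in measure to the coefficients of (15). Since $e_\varepsilon$ is $\mathcal F_t$-measurable, $\Xi e_\varepsilon$ solves (15) itself.

Thus $S^\varepsilon-\Xi e_\varepsilon$ solves the averaged linear system with zero initial data. Its free terms, including the terminal one, have the form $R^\varepsilon\Xi e_\varepsilon$, where $R^\varepsilon$ is bounded and tends to zero in measure. By dominated convergence, $\int_t^T|R^\varepsilon\Xi|^2ds$ and its terminal analogue tend to zero in every $L^\beta$. Hölder's inequality and (4) give

$$
[S^\varepsilon-\Xi e_\varepsilon]_\beta=o(\sqrt\varepsilon).\tag{17}
$$

This contains the first assertion.

Since $H_\theta=0$, Taylor's formula gives $\mathcal E_s^\varepsilon=Q_s^\varepsilon S_s^\varepsilon\cdot S_s^\varepsilon$, where

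$$
Q_s^\varepsilon=\int_0^1(1-\lambda)\,\nabla^2H\big(s,(x_s,y_s,z_s,0)+\lambda S_s^\varepsilon\big)\,d\lambda .
$$

For all $S$ and $\bar S$,

$$
|Q_s^\varepsilon S\cdot\bar S|\le C(1+|p_s|+|q_s|)|S||\bar S|+C|P_s|\big(|S^x|+|S^\theta|\big)\big(|\bar S^x|+|\bar S^\theta|\big).\tag{18}
$$

Hence $\mathbf E\int_t^T|Q^\varepsilon S\cdot\bar S|\,ds\le C[S]_4[\bar S]_4$. By (17), replacing $S^\varepsilon$ by $\Xi e_\varepsilon$ in this quadratic form changes $\mathbf E\int_t^T\mathcal E^\varepsilon ds$ by $o(\varepsilon)$.

Next, $Q^\varepsilon\to\frac12\nabla^2H$ in measure. By (18) and dominated convergence,

$$
\int_t^T\big|\Xi_s^\top\big(Q_s^\varepsilon-\tfrac12\nabla^2H(s)\big)\Xi_s\big|\,ds\to0\quad\text{in }L^2 .
$$

Since $\||e_\varepsilon|^2\|_2=O(\varepsilon)$, we obtain

$$
\mathbf E\int_t^T\mathcal E_s^\varepsilon\,ds=\tfrac12\mathbf E\int_t^T\nabla^2H(s)\,\Xi_se_\varepsilon\cdot\Xi_se_\varepsilon\,ds+o(\varepsilon).
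$$

The same two replacements apply to Taylor's formula for $\pi_T^\varepsilon$, because $|G_{xx}|\le C(1+|q_T|)$. The second assertion follows from (7) and (16). ∎

**Theorem 3** (Maximum principle in $v$ and $z$). *Assume* (H). *Let $u$ be locally optimal, and let $A_t,\Pi_t$ be associated with any smooth deformation of $u$. For every $t\in\mathcal T$, almost surely,*

$$
\mathcal W_t(v,A_tM)+\tfrac12\operatorname{tr}(M^\top\Pi_tM)\ge0,\qquad M=\begin{pmatrix}\delta\sigma_t(v)\\ a\end{pmatrix},\tag{19}
$$

*for all $v\in U$ and all $a\in\mathbf R^{r\times d}$.*

*Proof.* Suppose first that $H_\theta=0$ a.e., a.s. This assumption is void when $r=0$.

Take $\bar v$, $B$ and $\nu$ as in Definition 2, and a rational matrix $a$. Put

$$
\theta_\varepsilon=1_B\,a\Delta_\varepsilon W\,1_{\{|a\Delta_\varepsilon W|<1\}},\qquad
\bar M=\begin{pmatrix}\delta\sigma_t(\bar v_t)\\ a\end{pmatrix}.
$$

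Complete the spike by setting $u^\varepsilon=u(\theta_\varepsilon)$ on $[t,T]$. By (10) and the Gaussian tail bound,

$$
e_\varepsilon=1_B\bar M\Delta_\varepsilon W+o(\sqrt\varepsilon)\quad\text{in every }L^\beta .
$$

By Lemma 6, the variation has slope $1_BA_t\bar M$, with $\mu_\varepsilon=0$.

For any matrix $K\in L^2(\mathcal F_t)$ we have $\varepsilon^{-1}\mathbf E[K\Delta_\varepsilon W\cdot\Delta_\varepsilon W]\to\mathbf E\operatorname{tr}K$. To see this, replace $K$ by $\mathbf E[K\mid\mathcal F_{t-\varepsilon}]$, which is independent of $\Delta_\varepsilon W$ and tends to $K$ in $L^2$. So, by Lemma 6, the price is $\frac12\mathbf E[1_B\operatorname{tr}(\bar M^\top\Pi_t\bar M)]$.

Theorem 1 now gives

$$
\mathbf E\Big[1_B\Big(\mathcal W_t(\bar v_t,A_t\bar M)+\tfrac12\operatorname{tr}(\bar M^\top\Pi_t\bar M)\Big)\Big]\ge0 .
$$

The sets $B$ form an algebra that generates $\mathcal F_t$. Hence the expression in parentheses is nonnegative a.s. Taking $\bar v=u^{v,N}$ and letting $N\to\infty$ proves (19) for $v\in U_0$ and rational $a$. Continuity in $(v,a)$ extends it to all values.

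It remains to prove that $H_\theta=0$. Restricting the deformation to $\theta=0$ gives a smooth deformation with $r=0$. Denote its matrices by $A^0_t,\Pi^0_t$. By the case already proved, for $t\in\mathcal T$ the function

$$
F(v)=\mathcal W_t\big(v,A_t^0\delta\sigma_t(v)\big)+\tfrac12\operatorname{tr}\big(\delta\sigma_t(v)^\top\Pi_t^0\,\delta\sigma_t(v)\big)
$$

is a.s. nonnegative on $U$, and $F(u_t)=0$. The gradient of $\theta\mapsto F(u_t(\theta))$ at $0$ is $H_\theta(t)$, because the terms containing $H_z$ cancel. Hence $H_\theta(t)=0$. ∎

**Remark 3.** For $a=0$, (19) is the inequality of Hu [5]. To compare notation, take $m=d=1$, $l=g=0$ and $h(y)=y$. Let $(\hat p,\hat q)$ and $\hat P$ be his first and second order adjoint processes. Then $q>0$, and Itô's formula gives

$$
p=q\hat p,\qquad P=q(\hat q+f_z\hat p),\qquad A^0=\hat p^\top,\qquad \Pi^0=q\hat P .
$$

After division by $q_t$, (19) with $a=0$ becomes

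$$
\hat p\cdot\delta b+\hat q\cdot\delta\sigma+\tfrac12\hat P\delta\sigma\cdot\delta\sigma+f(t,x_t,y_t,z_t+\hat p\cdot\delta\sigma,v)-f(t)\ge0 .
$$

The hypotheses differ slightly. Hu allows $\varphi_x$ to grow linearly, but requires higher moments of the controls.

The next result needs neither second derivatives nor deformations. It concerns the directions in which the problem at time $t$ has a second optimal continuation. In these directions no penalty is needed.

**Corollary 1.** *Assume* (H), *and let $u$ be locally optimal. Let $t\in\mathcal T$ and $v\in\mathcal U_t$. Almost surely on $\{\pi_t^v=0\}$,*

$$
\mathcal W_t\big(u_t,\Delta y_t^v\,a^\top\big)\ge0\quad\text{for all }a\in\mathbf R^d .
$$

*Proof.* Fix $a$. Let $B\in\mathcal F_t$ be a subset of $\{\pi_t^v=0\}$ on which $\Delta y_t^v$ is bounded. Put $\eta=1_B\Delta y_t^v$ and $\eta_\varepsilon=\mathbf E[\eta\mid\mathcal F_{t-\varepsilon}]$. Choose $N_\varepsilon\to\infty$ so slowly that $N_\varepsilon(\sqrt\varepsilon+\|\eta-\eta_\varepsilon\|_2)\to0$. Then

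$$
\alpha_\varepsilon:=\min\big\{1,(N_\varepsilon\sqrt\varepsilon+a\cdot\Delta_\varepsilon W)^+\big\}
=N_\varepsilon\sqrt\varepsilon+a\cdot\Delta_\varepsilon W+o(\sqrt\varepsilon)\quad\text{in }L^2 .
$$

Apply Lemma 2 to $v^B$ and $\alpha_\varepsilon$. Since $\pi_t^{v^B}=0$, it provides $u^\varepsilon\in\mathcal U_t$ with

$$
\|\Delta y_t^\varepsilon-\alpha_\varepsilon\eta\|_2+\|\pi_t^\varepsilon\|_1\le\varepsilon^2 .
$$

This variation has value $u_t$, price $0$ and slope $\eta a^\top$, with $\mu_\varepsilon=N_\varepsilon\sqrt\varepsilon\,\eta_\varepsilon$. By Theorem 1,

$$
\mathbf E\big[1_B\mathcal W_t(u_t,\Delta y_t^va^\top)\big]\ge0 .
$$

Since $B$ is arbitrary, the claim holds for rational $a$, and then for all $a$ by continuity. ∎

## 7. Model with affine drifts

Let $U=U'\times\mathbf R^{k''}$, where $U'$ is any nonempty Borel set, and write $v=(v',v'')$. Suppose that

$$
\begin{gathered}
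b=b_1(t)x+b_2(t)v'',\qquad \sigma=\sigma(t,v'),\qquad f=f_1(t)x+f_2(t)y+f_3(t)v'',\\
\varphi(x)=Kx+\varphi_0,\qquad g=0,\qquad l=\psi(t,z,v')+\tfrac12|v''|^2 .
\end{gathered}\tag{20}
$$

The matrices $b_i,f_i,K$ are deterministic and bounded. The data $\sigma,\psi,\varphi_0$ may be random and are subject to (H). We assume that $\psi$ has continuous bounded second derivatives in $z$. It need not be convex in either variable.

Define deterministic matrices by

$$
\begin{gathered}
\dot L=-(f_1+f_2L+Lb_1),\quad L_T=K,\qquad D=f_3+Lb_2,\\
\partial_s\Phi(t,s)=\Phi(t,s)f_2(s),\quad\Phi(t,t)=\mathrm{Id},\qquad
\Gamma_t=\int_t^T\Phi(t,s)D_sD_s^\top\Phi(t,s)^\top ds .
\end{gathered}
$$

The Gramian $\Gamma_t$ may be singular.

**Theorem 4.** *For the model* (20) *with $h$ convex, a control $u$ is optimal if and only if, for a.e. $t$, almost surely,*

$$
\mathcal W_t\big(v,L_t\delta\sigma_t(v)+\Gamma_ta\big)+\tfrac12\operatorname{tr}(a^\top\Gamma_ta)\ge0
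\quad\text{for all }v\in U,\ a\in\mathbf R^{m\times d}.\tag{21}
$$

*Proof. Necessity.* Fix $t\in\mathcal T$, and use the smooth deformation

$$
u_s(\theta)=\big(u_s',\ u_s''+1_{\{s\ge t\}}D_s^\top\Phi(t,s)^\top\theta\big),\qquad\theta\in\mathbf R^m .
$$

The solution of (15) is deterministic, with $\tilde z=0$. The function $\tilde\chi=\tilde y-L\tilde x$ satisfies

$$
\frac{d\tilde\chi_s}{ds}=-f_2(s)\tilde\chi_s-D_sD_s^\top\Phi(t,s)^\top\theta,\qquad\tilde\chi_T=0 .
$$

Hence $\tilde\chi_t=\Gamma_t\theta$. By (16),

$$
A_te=L_t\xi+\Gamma_t\theta,\qquad \Pi_te\cdot e=\Gamma_t\theta\cdot\theta .
$$

So (19) is exactly (21).

*Sufficiency.* Taking $v'=u_t'$ and $a=0$ in (21) gives $H_{v''}(t)=0$. Let $v\in\mathcal U$ and $w=v''-u''$. Then $\pi_T^v=0$ and

$$
\mathcal E_t^v=\tfrac12|w_t|^2+\mathcal W_t\big((v_t',u_t''),\Delta z_t^v\big).\tag{22}
$$

Put $\chi=\Delta y^v-L\Delta x^v$ and $\zeta_t=\Delta z^v_t-L_t\delta\sigma_t(v_t)$. The equation for $L$ gives

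$$
d\chi=-(f_2\chi+Dw)\,dt+\zeta\,dW,\qquad\chi_T=0 .
$$

For $\rho>0$, the matrix $\Gamma_t^\rho=\Gamma_t+\rho\,\Phi(t,T)\Phi(t,T)^\top$ is positive definite. It solves

$$
\dot\Gamma^\rho=-f_2\Gamma^\rho-\Gamma^\rho f_2^\top-DD^\top .
$$

Its inverse $R$ is therefore bounded and solves $\dot R=Rf_2+f_2^\top R+RDD^\top R$. Itô's formula for $R\chi\cdot\chi$ yields

$$
0=R_0\chi_0\cdot\chi_0+\mathbf E\int_0^T\Big(|D^\top R\chi-w|^2-|w|^2+\operatorname{tr}(\zeta^\top R\zeta)\Big)dt .
$$

Consequently $\mathbf E\int_0^T|w|^2dt\ge\mathbf E\int_0^T\operatorname{tr}(\zeta^\top R\zeta)\,dt$.

As $\rho\downarrow0$, the quantity $\operatorname{tr}(\zeta^\top R_t\zeta)=\sup_a\{2a\cdot\zeta-\operatorname{tr}(a^\top\Gamma_t^\rho a)\}$ increases to

$$
I_t(\zeta)=\begin{cases}\operatorname{tr}(a^\top\Gamma_ta),&\text{if }\zeta=\Gamma_ta\text{ for some }a,\\ +\infty,&\text{otherwise.}\end{cases}
$$

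By monotone convergence, together with (14), (7) and (22),

$$
J(v)-J(u)\ge\mathbf E\int_0^T\Big[\mathcal W_t\big((v_t',u_t''),L_t\delta\sigma_t(v_t)+\zeta_t\big)+\tfrac12I_t(\zeta_t)\Big]dt .
$$

The integrand is nonnegative by (21). ∎

## 8. Application to cash flow valuation

Take $n=0$, $m=d=1$ and $U=\mathbf R$. A firm pays at rate $v_t$ and owes $\varphi_0\in L^2$ at time $T$. With a constant discount rate $\lambda\ge0$, the value of these obligations solves

$$
dy_t=(\lambda y_t-v_t)\,dt+z_t\,dW_t,\qquad y_T=\varphi_0 .
$$

The process $z$ is the exposure to be hedged. Let

$$
J(v)=h(y_0)+\mathbf E\int_0^T\big(\tfrac12v_t^2+\psi(z_t)\big)\,dt .
$$

Here $h$ is convex and differentiable. The hedging cost $\psi\in C^2$ has bounded first and second derivatives and need not be convex.

The adjoint equation and the Gramian are

$$
dq_t=-\lambda q_t\,dt+\psi'(z_t)\,dW_t,\quad q_0=h'(y_0),\qquad \Gamma_t=\int_0^{T-t}e^{-2\lambda s}ds .
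$$

By Theorem 4, $u$ is optimal if and only if, a.e. and a.s.,

$$
u_t=-q_t\tag{23}
$$

and

$$
\psi(z_t+\zeta)-\psi(z_t)-\psi'(z_t)\zeta+\frac{\zeta^2}{2\Gamma_t}\ge0\quad\text{for all }\zeta\in\mathbf R.\tag{24}
$$

The inequalities of [1], [3] and [5] reduce here to (23). Condition (24) is the missing part. It says that $z_t$ lies in the set where $\psi(z)+z^2/(2\Gamma_t)$ coincides with its convex envelope.

**Example 1** (the improvement is strict). Let $\varphi_0=0$, $h=0$, and let $\psi$ vanish near $0$. For $u=0$ we have $y=z=q=0$. Along this trajectory the Hamiltonian is $v^2/2$, so $u$ is its strict minimizer. The second derivative of $J$ at $u$ in a direction $w$ is $\mathbf E\int_0^Tw_t^2dt$, which is coercive.

Nevertheless, by (24), $u$ is optimal if and only if

$$
\psi(\zeta)\ge-\frac{\zeta^2}{2\Gamma_0}\quad\text{for all }\zeta .
$$

If this fails at one point, then $u$ is not even locally optimal. The same criterion holds for $U=[-1,1]$, where the hypotheses of [1] are satisfied. Indeed, the deformation used in Theorem 4 takes values in this interval.

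The last example shows that Theorem 1 can give an exact criterion when $U$ is finite.

**Example 2** (a switching control). Let $n=0$, $m=d=1$, $U=\{-1,1\}$ and $\tau\in(0,T)$. Consider

$$
dy_t=-v_t\,dt+z_t\,dW_t,\quad y_T=0,\qquad J(v)=\mathbf E\int_0^T\big((t-\tau)v_t+\psi(z_t)\big)\,dt .
$$

Here $\psi\in C^1$ is Lipschitz and $\psi(0)=\psi'(0)=0$. Let $u=1$ before $\tau$ and $u=-1$ from then on. Then $z=q=0$, and $u_t$ is the unique minimizer of the Hamiltonian for $t\ne\tau$. We claim that $u$ is optimal if and only if

$$
\psi(\zeta)\ge-\zeta^2/4\quad\text{for all }\zeta .
$$

For necessity, fix $t\in\mathcal T$ with $t<\tau$, and fix $\zeta\in\mathbf R$. Put $\theta_\varepsilon=\zeta\Delta_\varepsilon W/2$ if this number has modulus less than $\min(\tau-t,T-\tau)$, and $\theta_\varepsilon=0$ otherwise. Move the switch to $\tau+\theta_\varepsilon$. The new control is $\mathcal F_t$-measurable on $[t,T]$, so $z^\varepsilon=0$ there. Thus $\Delta y_t^\varepsilon=2\theta_\varepsilon$ and $\pi_t^\varepsilon=\theta_\varepsilon^2$. The slope is $\zeta$ and the price is $\zeta^2/4$, so (13) gives $\psi(\zeta)+\zeta^2/4\ge0$.

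For sufficiency, let $v\in\mathcal U$. Let $a_-$ and $a_+$ be the integrals of $|v-u|$ over $[0,\tau]$ and $[\tau,T]$. Since $|v-u|\le2$,

$$
\int_0^T(t-\tau)(v_t-u_t)\,dt=\int_0^T|t-\tau|\,|v_t-u_t|\,dt\ge\frac{a_-^2+a_+^2}{4}\ge\frac14\Big(\int_0^T(v_t-u_t)\,dt\Big)^2 .
$$

The last integral equals $\Delta y_0^v+\int_0^Tz_t^v\,dW_t$. Therefore

$$
J(v)-J(u)\ge\mathbf E\int_0^T\big(\tfrac14|z_t^v|^2+\psi(z_t^v)\big)\,dt\ge0 .
$$
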